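\documentclass[oneside,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathcal R}
\newcommand{\BB}{\mathcal B}
\newcommand{\GG}{\mathcal G}
\newcommand{\VV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar s}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
\LARGE\sc The Cost of Learning a Linear Drift Model\\ under Risk Constraints
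\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip
\medskip

\begin{quote}
{\bf Abstract:} Pirvu and \v Zitkovi\'c found the growth-optimal portfolio under dynamic VaR, TVaR and LEL limits when the market coefficients are known. We determine how closely their portfolio can be matched when the drift depends linearly on an unknown finite-dimensional parameter, through bounded, observable, ergodic factors. For every strategy and Lebesgue-almost every parameter, almost surely either the limit is breached at arbitrarily late times, or the shortfall in log-wealth, divided by $\sqrt{2T\log\log T}$, has upper limit at least an explicit constant $\Gamma$. One strategy attains $\Gamma$ and, with any prescribed probability below one, never breaches the limit. For constant coefficients, $\Gamma$ is $2\sqrt e$ times a shadow price of the constraint. If the limit is also relative, rules that use only the current maximum-likelihood estimate achieve $2+\sqrt2$ at best, although that estimate is a sufficient statistic.
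\end{quote}
\medskip

{\bf AMS Classification:} 91G10, 60F15, 62L12.

\section{Introduction}

A limit on value-at-risk refers to the true distribution of returns, and hence to expected returns which the investor does not know. Pirvu and \v Zitkovi\'c \cite{PZ} proved that an investor who does know them maximizes the long-run growth rate by scaling the Merton portfolio down until it meets the limit. In the remark after their definition of the projected wealth distribution, they single out the estimation of the coefficients as a serious difficulty and leave it open. This paper shows how far their theorem extends to an investor who must learn the drift within a linear model.

\subsection*{Existing research}
The constraints of \cite{PZ} go back to Cuoco, He and Isaenko \cite{CHI}. They bound the value-at-risk (VaR), tail value-at-risk (TVaR) or limited expected loss (LEL) of the current position at every instant. Putsch\"ogl and Sass \cite{PS} combine dynamic risk constraints with a hidden drift of known law, which can be filtered.

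Without constraints, learning is cheap. The universal portfolios of Cover \cite{Cov} and Jamshidian \cite{Jam} trail the best constant portfolio by $O(\log T)$ in log-wealth. Uziel and El-Yaniv \cite{UE} construct a universal strategy with a bound on the \emph{long-run average} of the conditional TVaR. That bound allows breaches at individual dates to continue forever.

Constraints that must hold at every date while they are being learned appear in safe online optimization; see Amani, Alizadeh and Thrampoulidis \cite{AAT}, and Hutchinson, Chen and Alizadeh \cite{HCA}. For unknown linear constraints, \cite{HCA} obtains regret $O(\sqrt T)$ up to logarithmic factors, with no violation with high probability. The underlying statistical tool is the confidence sequence (Robbins \cite{Rob}; Howard et al.\ \cite{HRMS}). Farrell \cite{Far} and Duchi and Haque \cite{DH} show that its width must be at least of order $\sqrt{\log\log t/t}$ infinitely often. These results concern individual dates and do not determine the loss accumulated along a path. We know of no earlier result that identifies the optimal almost-sure regret, with its constant, under a constraint that has to be learned.

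\subsection*{Our contributions}
We assume that the market price of risk is linear in an unknown $\theta\in\R^d$, with observable coefficients that are bounded and have deterministic ergodic averages. The market may be incomplete, and the limit may be relative or absolute. Regret is the shortfall in log-wealth against the policy of \cite{PZ} run with the true $\theta$.

The first result is a lower bound valid for all strategies. For almost every $\theta$, on almost every path along which the limit is eventually respected, the regret is at least $(\Gamma(\theta)-o(1))\sqrt{2T\log\log T}$ along a sequence of times $T\to\infty$. The constant has a closed form. For VaR and TVaR it is positive whenever the limit binds a positive fraction of the time.

Second, one strategy has regret at most $(\Gamma(\theta)+o(1))\sqrt{2T\log\log T}$ for every $\theta$. The growth rate and the scaling principle of \cite{PZ} thus survive, and the second-order loss is known exactly. Under LEL, which ignores the drift, the same strategy loses only $O(\log T\log\log T)$.

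Third, the usual remedy of subtracting a safety margin from the current estimate is strictly suboptimal, already for constant coefficients and a relative limit. The reason is that, on the iterated-logarithm scale, noise acts like an opponent with one unit of energy. Past fluctuations of the estimate say nothing about $\theta$, but they reveal how much of that energy has been spent. After large fluctuations the margin can safely be reduced. Accordingly, our strategy tests whether the parameter has been constant, even though it is known to be.

Several ingredients are borrowed. Scaling an action into a pessimistic feasible set is used in \cite{HCA}. The mixture martingale is Robbins' \cite{Rob}, and the energy ball is Strassen's \cite{Str}. The sets $K_w(u)$ of Section \ref{sub:var} are energy-constrained set-membership estimates in the sense of Bertsekas and Rhodes \cite{BR}. The lower bound sums conditional error probabilities over scales, as in \cite{DH}, and excludes superefficiency by a shift argument in the spirit of Bahadur \cite{Bah}.

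\subsection*{Organization of the paper and notation}
Section 2 sets up the model, Section 3 states the results, and Section 4 proves them. Two computations are deferred to the Appendix. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
\[
\eps(t)=\sqrt{2\log\log t/t},\qquad t\ge3 .
\]
Constants $C$, and those implicit in $O(\cdot)$, may depend on $\theta$ and on the path, but not on time.

\section{Model Description and Problem Formulation}

\subsection{The financial market}
The investor's information is a right-continuous filtration $(\FF_t)$ on $(\Omega,\FF)$, where $\FF=\bigvee_t\FF_t$. It carries a process $Y$ which is an $m$-dimensional Brownian motion under a reference measure $\PP_0$. There is a bond with constant rate $r>0$, and there are $n$ stocks with
\[
dS_i(t)=S_i(t)\Big(r\,dt+\sum_{j=1}^m\sigma_{ij}(t)\,dY_j(t)\Big).
\]
The matrix process $\sigma$ is adapted, c\`agl\`ad, and has independent rows. The drift is specified by a predictable $m\times d$ matrix process $H$. Put
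\[
U(t)=\int_0^tH^T\,dY,\qquad J(t)=\int_0^tH^TH\,du .
\]

\begin{assumption}\label{ass:model}
There is a known constant $L$ with $\|H(t)\|\le L$. For each $\theta\in\R^d$ there is a probability $\PP_\theta$ on $\FF$ whose density with respect to $\PP_0$ on $\FF_t$ is $\exp\big(\theta\cdot U(t)-\frac12\theta^TJ(t)\theta\big)$.
\end{assumption}

The measures $\PP_\theta$ are equivalent on each $\FF_t$. We include their common local null sets in $\FF_0$, so that stochastic integrals are defined once for all $\theta$. Under $\PP_\theta$, the process $W=Y-\int_0^\cdot H\theta\,du$ is a Brownian motion and the excess returns are $\mu(t)=\sigma(t)H(t)\theta$. Moreover,
\[
M_\theta(t)=U(t)-J(t)\theta
\]
is a continuous martingale with bracket $J$. When $J(t)$ is invertible, the maximum-likelihood estimate is $\hat\theta(t)=J(t)^{-1}U(t)$.

\subsection{Trading strategies and wealth}
We describe portfolio proportions $\zeta$ by the exposure $\rho=\sigma^T\zeta$.

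\begin{definition}
A {\bf strategy} is a progressively measurable process $\rho$, with $\rho(t)$ in the range of $\sigma(t)^T$, such that $\int_0^t|\rho|^2du<\infty$ for all $t$. Its wealth is
\[
X^\rho(t)=X(0)\exp\Big(\int_0^t(r-\tfrac12|\rho|^2)\,du+\int_0^t\rho\cdot dY\Big),\qquad X(0)>0 .
\]
\end{definition}

Let $\Lambda=\sigma^T(\sigma\sigma^T)^{-1}\sigma H$, so that $\|\Lambda\|\le L$. Under $\PP_\theta$, the exposure of the Merton portfolio and its length are
\[
\lambda(t)=\Lambda(t)\theta,\qquad \ell(t)=|\lambda(t)| .
\]
A strategy $\rho$ has excess rate of return $\rho\cdot\lambda$ and volatility $|\rho|$.

\subsection{The ergodic assumption}
The investor knows that $\theta$ belongs to a nonempty open set $\Theta\subseteq\R^d$.

\begin{assumption}\label{ass:erg}
For each $\theta\in\Theta$ there is a probability measure $\nu_\theta$ on pairs of $m\times d$ matrices such that, $\PP_\theta$-a.s., for all continuous $\varphi$,
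\[
\lim_{t\to\infty}\frac1t\int_0^t\varphi(H(u),\Lambda(u))\,du=Z(\varphi):=\int\varphi\,d\nu_\theta .
\]
The information matrix $I=Z(H^TH)$ is invertible.
\end{assumption}

We suppress the dependence of $Z$ and $I$ on $\theta$, and use the dual norms $|x|_I^2=x^TIx$ and $|x|_*^2=x^TI^{-1}x$. Example \ref{exa:main} gives constant, periodic and stochastic-volatility models that satisfy both assumptions.

\subsection{Portfolio constraints}
Following \cite{PZ}, a limit is described by two functions $f$ and $h$.

\begin{definition}
The strategy $\rho$ {\bf complies with $\theta$} at time $t$ if
\[
f\big(\rho(t)\cdot\Lambda(t)\theta,\ |\rho(t)|\big)\le h(X^\rho(t)).
\]
\end{definition}

\begin{assumption}\label{ass:f}
The function $f\in C^1(\R\times[0,\infty))$ is convex, nonincreasing in its first variable and nondecreasing in its second. It satisfies $f(0,0)<0$ and $f(u,s)\ge\kappa_1s^2-\kappa_2u-\kappa_3$ for some $\kappa_1>0$ and $\kappa_2,\kappa_3\ge0$. The function $h:(0,\infty)\to[0,\infty]$ is nonincreasing, and $h(x)=h_\infty+O(1/x)$ as $x\to\infty$, with $h_\infty<\infty$.
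\end{assumption}

\begin{example}
Let $\tau>0$ be the measurement horizon, $\alpha\in(0,\frac12)$ the level, $N$ the standard normal distribution function, and $z=-N^{-1}(\alpha)$. The risk measures of \cite{PZ} correspond to
\[
f_{\rm VaR}(u,s)=-\tau(r+u-\tfrac12s^2)+z\sqrt\tau\,s,\qquad
f_{\rm TVaR}(u,s)=\log\alpha-\tau(r+u)-\log N(-z-s\sqrt\tau),
\]
and $f_{\rm LEL}(u,s)=f_{\rm TVaR}(0,s)$. A relative limit has constant $h$. An absolute limit of $x_0$ dollars has $h(x)=-\log(1-x_0/x)^+$. All six combinations satisfy Assumption \ref{ass:f}.
\end{example}

\begin{lemma}\label{lem:sbar}
For $x\in\R$ and $y>f(0,0)$, the set $\{s\ge0:f(sx,s)\le y\}$ is an interval $[0,\bs(x,y)]$. The function $\bs$ is positive, of class $C^1$, and nondecreasing in both variables.
\end{lemma}
\begin{proof} See Appendix \ref{app}. \end{proof}

Thus $\bs(x,y)$ is the largest volatility allowed to a portfolio with Sharpe ratio $x$. We abbreviate $\bs(x)=\bs(x,h_\infty)$.

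\subsection{The optimization problem}
For known $\theta$, the growth-optimal policy of \cite[Theorem 3.1]{PZ} has exposure
\[
\rho^\infty=\min\{\ell,\bs(\ell)\}\,\lambda/\ell\qquad(\rho^\infty=0\text{ if }\ell=0).
\]
It is denoted there by $\zeta^\infty$ for absolute limits and by $\zeta^r$ for relative ones. We use it only as a benchmark. The {\bf regret} of $\rho$ and its normalized upper limit are
\[
R(T)=\log X^{\rho^\infty}(T)-\log X^\rho(T),\qquad
\RR_\theta(\rho)=\limsup_{T\to\infty}\frac{R(T)}{\sqrt{2T\log\log T}} .
\]

Requiring compliance at all times, $\PP_\theta$-a.s.\ for every $\theta$, would rule out learning. By local equivalence, such a strategy complies with all $\theta\in\Theta$ simultaneously. We therefore introduce the event
\[
\Omega_\theta(\rho)=\{\text{there is $t_0$ such that $\rho$ complies with $\theta$ at Lebesgue-a.e.\ $t\ge t_0$}\}
\]
and ask how small $\RR_\theta(\rho)$ can be on it.

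\section{Main results}

Define the shadow price $c$ and the sensitivity vector $a$ by
\begin{equation}\label{equ:a}
c(\ell)=(\ell-\bs(\ell))^+\,\bs'(\ell),\qquad a=c(\ell)\,\Lambda^T\lambda/\ell .
\end{equation}
We set $a=0$ if $\ell=0$. Since $c$ vanishes near $0$, the vector $a$ is a continuous function of $\Lambda$. Let
\[
\bar a=Z(a),\qquad A=|\bar a|_*,\qquad B=Z(|a|_*).
\]
Because $a\cdot\theta=c(\ell)\ell$, either $A=B=0$ or $0<A\le B$. With $p=B+\sqrt{B^2-A^2}$ and $q=B-\sqrt{B^2-A^2}$, put
\begin{equation}\label{equ:Gamma}
\Gamma(\theta)=
\begin{cases}
2\sqrt e\,B,&A=B,\\[1ex]
(\sqrt p+\sqrt q)\exp\Big(\dfrac{p\log p-q\log q}{2(p-q)}\Big),&A<B.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:model}, \ref{ass:erg} and \ref{ass:f} hold.
\begin{enumerate}
\item {\bf Lower bound.} For every strategy $\rho$ and Lebesgue-almost every $\theta\in\Theta$,
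\[
\RR_\theta(\rho)\ge\Gamma(\theta)\qquad\PP_\theta\text{-a.s.\ on }\Omega_\theta(\rho).
\]
\item {\bf An optimal strategy.} Let $\delta\in(0,1)$. The strategy $\rho^*$ of \eqref{equ:strategy} does not depend on $\theta$ and has the following properties for every $\theta\in\Theta$.
\begin{enumerate}
\item With $\PP_\theta$-probability at least $1-\delta$, it complies with $\theta$ at all times. In addition, $\PP_\theta[\Omega_\theta(\rho^*)]=1$.
\item $\RR_\theta(\rho^*)\le\Gamma(\theta)$, $\PP_\theta$-a.s.
\item If $f$ does not depend on its first variable, then $R(T)\le O(\log T\log\log T)$, $\PP_\theta$-a.s.
\end{enumerate}
\item {\bf Rules based on the current estimate.} Suppose that $\sigma$, $H$ and $h$ are constant, so that $\Gamma=2\sqrt e\,B$. For strategies of the form $\rho(t)=F(t,\hat\theta(t))$, $t>0$, with $F$ Borel, statement {\rm(1)} holds with the larger constant $(2+\sqrt2)B$ in place of $\Gamma$. One strategy of this form satisfies {\rm(2a)}, and {\rm(2b)} with that constant.
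\end{enumerate}
\end{theorem}

\begin{remark}
The exceptional set in (1) cannot be dropped: the benchmark for one fixed parameter is a strategy, and it has no regret at that parameter. For VaR and TVaR we have $\bs'>0$, so $\Gamma(\theta)>0$ exactly when $\nu_\theta\{\ell>\bs(\ell)\}>0$. Numerically, $2\sqrt e\approx3.297$ and $2+\sqrt2\approx3.414$. The regret bounds are asymptotic, and no rate of convergence is claimed.
\end{remark}

\subsection{Some explicit examples}
\begin{example}\label{exa:main}\
\begin{enumerate}
\item {\bf Constant coefficients.} Let $\sigma$ be constant and $\mu=\theta\in\R^n$, with $H=\Lambda=\sigma^T(\sigma\sigma^T)^{-1}$. Then $A=B=c(\ell)$. The optimal regret satisfies
\[
\limsup_{T\to\infty}\frac{R(T)}{\sqrt{T\log\log T}}=\sqrt{8e}\;c(\ell),
\]
whatever the number of stocks. For VaR, with $x=\ell-z/\sqrt\tau$ and $y=2r+2h_\infty/\tau$,
\[
\bs(\ell)=x+\sqrt{x^2+y},\qquad c(\ell)=\frac{(\ell-\bs(\ell))^+\,\bs(\ell)}{\sqrt{x^2+y}} .
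\]
\item {\bf Periodic coefficients.} One stock with unit volatility has excess return $\theta_i$ during the $i$-th of $d$ recurring seasons of equal length. Then $H(t)$ is the $i$-th unit row vector in season $i$, and $I=\Id/d$. With $c_i=c(|\theta_i|)$, we get $A^2=\sum_ic_i^2/d$ and $B^2=(\sum_ic_i)^2/d$. The second line of \eqref{equ:Gamma} applies once two of the $c_i$ are positive.
\item {\bf Stochastic volatility.} As in \cite{PZ}, let $n=1$, $m=2$ and $\sigma=\Sigma(V)(\varrho,\sqrt{1-\varrho^2})$, where $V$ is an ergodic Ornstein--Uhlenbeck process driven by $Y_2$. The function $\Sigma$ is continuous, bounded and bounded away from zero, and $\varrho\ne0$. A constant unknown excess return $\theta$ corresponds to $H=(1/(\varrho\Sigma(V)),0)^T$. Then
\[
\Gamma(\theta)=2\sqrt e\,|\varrho|\,\frac{Z\big(c(|\theta|/\Sigma)/\Sigma\big)}{\sqrt{Z(\Sigma^{-2})}},
\]
where $Z$ averages over the invariant law of $V$.
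\end{enumerate}
\end{example}

\section{Analysis}

Besides standard stochastic calculus \cite{RY}, we use two classical theorems.
\begin{itemize}
\item \emph{Strassen's compactness theorem} \cite{Str}. If $\beta$ is a Brownian motion then, a.s., every sequence $T\to\infty$ has a subsequence along which $u\mapsto\beta(uT)/(T\eps(T))$ converges uniformly on $[0,1]$.
\item \emph{L\'evy's Borel--Cantelli lemma} \cite[12.15]{Wil}. If $(\HH_k)$ is a filtration and $E_k\in\HH_{k+1}$ then, a.s., infinitely many $E_k$ occur if and only if $\sum_k\PP[E_k|\HH_k]=\infty$.
\end{itemize}
Unless stated otherwise, $\theta\in\Theta$ is fixed and pathwise statements hold $\PP_\theta$-a.s.

\subsection{Properties of the regret}
The first-order loss rate of a strategy $\rho$ is
\begin{equation}\label{equ:gamma}
\gamma=(\lambda-\rho^\infty)\cdot(\rho^\infty-\rho)
=(\ell-\bs(\ell))^+\big(\bs(\ell)-\rho\cdot\lambda/\ell\big).
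\end{equation}

\begin{lemma}\label{lem:regret}
Let $\rho$ be a strategy.
\begin{enumerate}
\item $\int_0^T\gamma\,dt-O(1)\le R(T)\le\int_0^T\gamma\,dt+O\big(1+\int_0^T|\rho^\infty-\rho|^2dt\big)$.
\item On $\{\RR_\theta(\rho)<\infty\}$ the following holds for all large $t$. If $|\Delta|\le1$ and $\rho$ complies with $\theta-\Delta$ at time $t$, then
\[
\gamma(t)\ge a(t)\cdot\Delta-o(|\Delta|)-Ce^{-rt/2}.
\]
The term $o(|\Delta|)$ is uniform in $t$ and vanishes for $\Delta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\Xi=\int_0^\cdot(\rho^\infty-\rho)\cdot dW$, the wealth formula gives $R=\int_0^\cdot\gamma\,dt+\Xi+\frac12\langle\Xi\rangle$. The positive local martingale $\exp(-\Xi-\frac12\langle\Xi\rangle)$ has bounded paths, and $\Xi=O(1+\langle\Xi\rangle)$ by the strong law for local martingales. This proves (1).

The process $\rho^\infty$ is bounded and $\rho^\infty\cdot\lambda\ge\frac12|\rho^\infty|^2$, so $\log X^{\rho^\infty}(t)\ge rt-o(t)$. On $\{\RR_\theta(\rho)<\infty\}$ the same bound holds for $X^\rho$. Hence $h(X^\rho(t))\le h_\infty+Ce^{-rt/2}$ for large $t$. By Lemma \ref{lem:sbar}, compliance with $\theta-\Delta$ then implies
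\[
|\rho|\le\bs(|\lambda-\Lambda\Delta|)+Ce^{-rt/2}.
\]
If $\ell\le\bs(\ell)$, both $\gamma$ and $a$ vanish. Otherwise $\bs(0)\le\ell\le L|\theta|$, and so $|\lambda-\Lambda\Delta|=\ell-\lambda\cdot\Lambda\Delta/\ell+O(|\Delta|^2)$ uniformly in $t$. Insert this in \eqref{equ:gamma}, using $\rho\cdot\lambda/\ell\le|\rho|$ and the uniform continuity of $\bs'$ on compact sets.
\end{proof}

\subsection{A variational problem}\label{sub:var}
Let $\KK$ be the set of absolutely continuous $w:[0,1]\to\R^d$ with $w(0)=0$ and energy $\int_0^1|w'|_I^2\le1$. Let $\KK_0$ consist of those $w\in\KK$ whose derivative is a step function and whose energy is less than $1$. For $w\in\KK$ and $u\in(0,1]$, put
\[
K_w(u)=\Big\{\Delta\in\R^d:\int_0^u|w'+\Delta|_I^2\le1\Big\},\qquad
\psi_w(u)=Z\Big(\max_{\Delta\in K_w(u)}a\cdot\Delta\Big).
\]
Informally, $w$ is the rescaled noise, and $K_w(u)$ contains the rescaled parameter errors that cannot be excluded by time $u$. These sets contain $0$ and decrease in $u$. Hence $\psi_w$ is nonnegative and nonincreasing.

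\begin{lemma}\label{lem:var}
We have
\[
\sup_{w\in\KK}\int_0^1\psi_w(u)\,du=\Gamma(\theta),\qquad
\sup_{w\in\KK}\int_0^1\frac{-\bar a\cdot w(u)}u\,du=\sqrt2\,A .
\]
Both suprema are unchanged if $\KK$ is replaced by $\KK_0$.
\end{lemma}

\begin{proof}
The case $B=0$ is trivial, so let $A>0$. After multiplying $w$ and $\Delta$ by $I^{1/2}$, and $a$ by $I^{-1/2}$, we may assume that $I=\Id$. Put
\[
v(u)=w'(u)-\frac{w(u)}u,\qquad \VV(u)=\int_0^u|w'|^2-\frac{|w(u)|^2}u .
\]
Then $\VV'=|v|^2$ and $\VV(0+)=0$. Therefore
\begin{equation}\label{equ:iso}
\int_0^1|w'|^2=\int_0^1|v|^2+|w(1)|^2,\qquad -\int_0^1\frac{w(u)}u\,du=\int_0^1v-w(1).
\end{equation}
Conversely, any bounded $v$ and any value $w(1)$ arise from $w(u)=uw(1)-u\int_u^1v(s)s^{-1}ds$, which has finite energy. The second supremum now follows from the Cauchy--Schwarz inequality, with equality for $v\equiv-w(1)=\bar a/(\sqrt2A)$.

Since $\int_0^u|w'+\Delta|^2=\VV(u)+u|\Delta+w(u)/u|^2$, the set $K_w(u)$ is a ball, and
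\begin{equation}\label{equ:psi}
\psi_w(u)=-\frac{\bar a\cdot w(u)}u+B\sqrt{\frac{1-\VV(u)}u}.
\end{equation}
Let $\eta>0$ and $y=\sqrt{1+\eta-\VV}$. By \eqref{equ:iso} we have $|w(1)|\le y(1)$ and
\begin{equation}\label{equ:psibound}
\int_0^1\psi_w\le Ay(1)+\int_0^1\Big(A|v|+\frac{By}{\sqrt u}\Big)du .
\end{equation}
Let $\chi\ge A$ solve the backward equation
\begin{equation}\label{equ:ode}
\chi'(u)=-\frac B{\sqrt u}-\frac{A^2}{2\chi(u)},\qquad\chi(1)=A .
\end{equation}
Appendix \ref{app} shows that $\chi(0)=\Gamma(\theta)$. By the arithmetic-geometric mean inequality,
\begin{equation}\label{equ:verif}
-(\chi y)'=\frac{By}{\sqrt u}+\frac{A^2y}{2\chi}+\frac{\chi|v|^2}{2y}\ge\frac{By}{\sqrt u}+A|v| .
\end{equation}
Integration bounds the right side of \eqref{equ:psibound} by $\chi(0)\sqrt{1+\eta}$. Letting $\eta\downarrow0$ gives the upper bound.

For equality, take
\[
y(u)=\exp\Big(-\int_0^u\frac{A^2}{2\chi^2}\Big),\qquad v=\frac y\chi\,\bar a,\qquad w(1)=-\frac{y(1)}A\,\bar a .
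\]
Then $\VV=1-y^2$, the energy is $1$, and \eqref{equ:psibound} and \eqref{equ:verif} are equalities with $\eta=0$.

Finally, $\KK_0$ is dense in $\KK$ in the energy norm. Both functionals are continuous in that norm, by \eqref{equ:psi}, the bound $|w(u)|\le\sqrt u$, and dominated convergence.
\end{proof}

\subsection{The candidate optimal strategy}
For $k\ge1$, set
\begin{gather*}
g_k=\big\lceil\sqrt{\log(k+1)}\,\big\rceil,\qquad \iota_k=2^k/g_k^2,\qquad
\delta_k=\frac\delta{\log_2(k+1)}-\frac\delta{\log_2(k+2)},\\
b_k=2\log(1/\delta_k)+d\,g_k\log(1+L^2g_k).
\end{gather*}
Then $\sum_k\delta_k=\delta$ and $b_k\sim2\log k$.

For $t>1$, let $k$ be determined by $2^{k-1}<t\le2^k$, so that $b_k\sim2\log\log t$. Split $[0,2^k]$ into $g_k$ equal cells. Let $M^j_{\theta'}(t)$ and $J^j(t)$ be the increments of $M_{\theta'}$ and $J$ over the part of the $j$-th cell that lies in $[0,t]$. Define
\begin{align*}
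\mathcal C_t&=\Big\{\theta'\in\R^d:\ \sum_{j=1}^{g_k}M^j_{\theta'}(t)^T\big(J^j(t)+\iota_k\Id\big)^{-1}M^j_{\theta'}(t)\le b_k\Big\},\\
\mathcal C^\circ_t&=\Big\{\theta'\in\R^d:\ M_{\theta'}(t)^T\big(J(t)+g_k\iota_k\Id\big)^{-1}M_{\theta'}(t)\le b_k\Big\}.
\end{align*}
The second set is a conventional confidence ellipsoid. The first also penalizes disagreement between cells. For positive definite matrices $P_j$, the formula $x^TP^{-1}x=\sup_y(2y\cdot x-y^TPy)$ gives
\begin{equation}\label{equ:super}
\sum_jx_j^TP_j^{-1}x_j\ge\Big(\sum_jx_j\Big)^T\Big(\sum_jP_j\Big)^{-1}\Big(\sum_jx_j\Big).
\end{equation}
Hence $\mathcal C_t\subseteq\mathcal C_t^\circ$. Both sets are compact when $J(t)$ is invertible.

Suppose that $t>1$, $J(t)\ge\Id$, $\mathcal C_t\neq\emptyset$ and $\hat\lambda=\Lambda(t)\hat\theta(t)\ne0$. Define
\begin{equation}\label{equ:strategy}
\hat e=\frac{\hat\lambda}{|\hat\lambda|},\qquad
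\ell^-=\min_{\theta'\in\mathcal C_t}\hat e\cdot\Lambda(t)\theta',\qquad
\rho^*(t)=\min\{|\hat\lambda|,\bs(\ell^-)\}\,\hat e .
\end{equation}
In all other cases let $\rho^*(t)=0$. Thus $\rho^*$ is the estimated Merton portfolio, scaled down until it complies with every parameter in $\mathcal C_t$. It is progressively measurable and locally bounded, hence a strategy. Let $\rho^\circ$ be defined in the same way from $\mathcal C^\circ_t$.

\begin{lemma}\label{lem:cover}
With probability at least $1-\delta$, we have $\theta\in\mathcal C_t$ for all $t>1$. Almost surely, $\theta\in\mathcal C_t$ for all large $t$, and $\max_{\theta'\in\mathcal C^\circ_t}|\theta'-\hat\theta(t)|=O(\eps(t))$.
\end{lemma}

\begin{proof}
Fix $k$ and use its cells on all of $[0,2^k]$. For $x_1,\dots,x_{g_k}\in\R^d$, the process
\[
\exp\sum_j\big(x_j\cdot M_\theta^j-\tfrac12x_j^TJ^jx_j\big)
\]
is a martingale starting at $1$. Averaging over independent centered Gaussian $x_j$ with covariance $\Id/\iota_k$ gives the martingale
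\[
\prod_j\det(\Id+J^j/\iota_k)^{-1/2}\ \exp\Big(\tfrac12\sum_j(M_\theta^j)^T(J^j+\iota_k\Id)^{-1}M_\theta^j\Big).
\]
Since $\|J^j\|/\iota_k\le L^2g_k$, it exceeds $1/\delta_k$ at any $t\in(2^{k-1},2^k]$ with $\theta\notin\mathcal C_t$. By the maximal inequality, such a $t$ exists with probability at most $\delta_k$. A union bound and the Borel--Cantelli lemma give the first two claims.

For the last claim, $\theta'\in\mathcal C_t^\circ$ implies $|M_{\theta'}(t)|^2\le(L^2+2)\,t\,b_k$. Now use $\hat\theta-\theta'=J^{-1}M_{\theta'}$ and $J(t)/t\to I$.
\end{proof}

If $\theta\in\mathcal C_t$, then $\hat e\cdot\lambda\ge\ell^-$, and $\rho^*$ complies with $\theta$ at time $t$ by Lemma \ref{lem:sbar}. The same is true of $\rho^\circ$. This proves Theorem \ref{thm:main}(2a) for both strategies.

\subsection{The regret of the candidate}
For large $t$, define
\[
G(t)=\max_{\theta'\in\mathcal C_t}a(t)\cdot(\theta-\theta').
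\]
By Lemma \ref{lem:cover}, there is $t_0$ such that $0\le G(t)\le C\eps(t)$ for $t\ge t_0$.

\begin{lemma}\label{lem:gap}
The regret of $\rho^*$ satisfies $R(T)\le\int_{t_0}^TG\,dt+o(T\eps(T))$. The same holds for $\rho^\circ$, with $\mathcal C^\circ_t$ in the definition of $G$. If $\bs(\cdot)$ is constant, then $R(T)\le O(\log T\log\log T)$.
\end{lemma}

\begin{proof}
Let $t$ be large and write $\eps=\eps(t)$. By Lemma \ref{lem:cover}, $|\hat\lambda-\lambda|=O(\eps)$. Also $\ell^-=|\hat\lambda|+O(\eps)\ge-1$ whenever $\hat\lambda\ne0$.

If $\ell\le\frac12\bs(-1)$, neither portfolio is scaled down. Then $\rho^*=\hat\lambda$, $\rho^\infty=\lambda$ and $\gamma=0$.

Otherwise, put $e_0=\lambda/\ell$. Then $|\hat e-e_0|=O(\eps)$ and $1-\hat e\cdot e_0=O(\eps^2)$. It follows that
\[
\ell-\ell^-=\max_{\theta'\in\mathcal C_t}e_0\cdot\Lambda(\theta-\theta')+O(\eps^2)=O(\eps),
\]
and therefore $|\rho^*-\rho^\infty|=O(\eps)$. By \eqref{equ:gamma},
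\[
\gamma=(\ell-\bs(\ell))^+\big(\bs(\ell)-|\rho^*|\big)+O(\eps^2).
\]
If $|\rho^*|=|\hat\lambda|$, the product is at most $(\ell-|\hat\lambda|)^2/4=O(\eps^2)$. If $|\rho^*|=\bs(\ell^-)$, it equals $c(\ell)(\ell-\ell^-)+o(\eps)=G+o(\eps)$, and it is zero when $\bs(\cdot)$ is constant.

In all cases $|\rho^*-\rho^\infty|=O(\eps)$ and $\gamma\le G+o(\eps)$, with $\gamma\le O(\eps^2)$ for constant $\bs(\cdot)$. Apply Lemma \ref{lem:regret}(1), noting that $\int_3^T\eps\le2T\eps(T)$ and $\int_3^T\eps^2\le2\log T\log\log T$. The argument for $\rho^\circ$ is identical.
\end{proof}

This proves Theorem \ref{thm:main}(2c). For (2b), we relate $\mathcal C_t$ to the sets $K_w(u)$. Let
\[
w_T(u)=\frac{I^{-1}M_\theta(uT)}{T\eps(T)},\qquad u\in[0,1].
\]

\begin{lemma}\label{lem:compact}
Almost surely, every sequence $T\to\infty$ has a subsequence along which:
\begin{enumerate}
\item $w_T$ converges uniformly to some $w\in\KK$;
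\item for each $u\in(0,1]$, the distance from $(\theta-\theta')/\eps(T)$ to $K_w(u)$ tends to $0$, uniformly in $t\in[uT,T]$ and $\theta'\in\mathcal C_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Dambis--Dubins--Schwarz theorem, the $i$-th coordinate of $M_\theta$ is a Brownian motion run with the clock $J_{ii}(t)\le L^2t$. Moreover, $J(uT)/T\to uI$ uniformly on $[0,1]$. Strassen's theorem, applied to each coordinate at the times $L^2T$, gives a subsequence along which $w_T$ converges uniformly to a continuous $w$.

Fix $u$. Take $t\in[uT,T]$ and $\theta'\in\mathcal C_t$, both depending on $T$. The vectors $(\theta-\theta')/\eps(T)$ are bounded by Lemma \ref{lem:cover}. Pass to any further subsequence on which they converge, say to $\Delta$.

Fix a partition $0=u_0<\dots<u_l=u$. Round each $u_jT$ down to an endpoint of the cells that define $\mathcal C_t$. This moves it by at most $2^k/g_k=o(T)$. We have $M_{\theta'}=M_\theta+J(\theta-\theta')$, so the increment of $M_{\theta'}$ between consecutive rounded points is
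\[
T\eps(T)\,I\big(w(u_j)-w(u_{j-1})+(u_j-u_{j-1})\Delta+o(1)\big).
\]
Since $g_k\iota_k=o(T)$, the regularized matrices of the cells between these points add up to $T\big((u_j-u_{j-1})I+o(1)\big)$. Apply \eqref{equ:super} to each group of cells and discard the remaining cells. As $b_k\sim T\eps(T)^2$, the condition $\theta'\in\mathcal C_t$ yields
\[
\sum_{j=1}^l\frac{|w(u_j)-w(u_{j-1})+(u_j-u_{j-1})\Delta|_I^2}{u_j-u_{j-1}}\le1 .
\]
The partition is arbitrary. By F.~Riesz's criterion, $w$ is absolutely continuous on $[0,u]$ and $\int_0^u|w'+\Delta|_I^2\le1$. The choice $u=1$, $\theta'=\theta$ gives (1). In general, every limit point $\Delta$ lies in $K_w(u)$, which gives (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2b)]
Take a sequence $T\to\infty$ that realizes $\RR_\theta(\rho^*)$, and pass to a subsequence as in Lemma \ref{lem:compact}. Fix an integer $l\ge2$. The integral of $G$ over $[t_0,T/l]$ is at most $Cl^{-1/2}\,T\eps(T)$, with $C$ independent of $l$. For $1\le j<l$, uniformly in $t\in[jT/l,(j+1)T/l]$,
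\[
G(t)\le\eps(T)\Big(\max_{\Delta\in K_w(j/l)}a(t)\cdot\Delta+o(1)\Big).
\]
Lemma \ref{lem:gap}, Assumption \ref{ass:erg} and the monotonicity of $\psi_w$ now give
\[
\RR_\theta(\rho^*)\le\frac C{\sqrt l}+\frac1l\sum_{j=1}^{l-1}\psi_w(j/l)\le\frac C{\sqrt l}+\int_0^1\psi_w .
\]
Let $l\to\infty$ and apply Lemma \ref{lem:var}.
\end{proof}

\subsection{Proving optimality}
Fix an arbitrary strategy $\rho$. For $k\ge3$, put
\[
T_k=k!,\qquad\eps_k=\eps(T_k),\qquad\HH_k=\FF_{T_{k-1}},
\]
so that $T_k\eps_k^2\sim2\log k$. For $\theta\in\R^d$, let $\BB_k(\theta)$ be the event that $\rho$ fails to comply with $\theta$ on a subset of $(T_{k-1},T_k]$ of positive measure. Let
\[
\pi_k(\theta)=\PP_\theta[\BB_k(\theta)\,|\,\HH_k].
\]
Bayes' formula and a monotone class argument provide a version that is jointly measurable in $(\theta,\omega)$. For a finite set $D\subset\mathbb Q^d$, define
\[
\GG_k(\theta,D)=\{\pi_k(\theta-\eps_k\Delta)\le1/k\ \text{ for all }\Delta\in D\}\in\HH_k .
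\]
The next lemma says that a strategy which eventually complies with the true parameter must often be cautious under nearby parameters too.

\begin{lemma}\label{lem:shift}
For Lebesgue-a.e.\ $\theta$ and every finite $D\subset\mathbb Q^d$,
\[
\sum_k\frac1k\one_{\GG_k(\theta,D)}=\infty\qquad\PP_\theta\text{-a.s.\ on }\Omega_\theta(\rho).
\]
\end{lemma}

\begin{proof}
Let $\phi$ be a positive probability density on $\R^d$, and let $\mathbf P(d\theta,d\omega)=\phi(\theta)\,d\theta\,\PP_\theta(d\omega)$. Put $\mathcal S=\{(\theta,\omega):\omega\in\Omega_\theta(\rho)\}$ and $\xi_k(\theta)=\one_{\{\pi_k(\theta)>1/k\}}$. On $\mathcal S$ only finitely many $\BB_k(\theta)$ occur. By L\'evy's lemma, $\sum_k\xi_k(\theta)/k\le\sum_k\pi_k(\theta)<\infty$ almost everywhere on $\mathcal S$. Kronecker's lemma and bounded convergence give
\begin{equation}\label{equ:cesaro}
\lim_{K\to\infty}\frac1K\sum_{k\le K}\int_{\mathcal S}\xi_k(\theta)\,d\mathbf P=0 .
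\end{equation}

Fix $\Delta$. We claim that, for every measurable $\mathcal S'\subseteq\R^d\times\Omega$,
\begin{equation}\label{equ:weak}
\lim_{k\to\infty}\int_{\mathcal S'}\big(\xi_k(\theta-\eps_k\Delta)-\xi_k(\theta)\big)\,d\mathbf P=0 .
\end{equation}
The integrands are uniformly bounded. It therefore suffices to treat rectangles $\Theta'\times E$ with $\Theta'$ Borel and $E\in\bigcup_t\FF_t$, since finite disjoint unions of these form a generating algebra.

On $\HH_k$, the relative entropy of $\PP_\theta$ with respect to $\PP_{\theta-\eps_k\Delta}$ is at most $\frac12L^2|\Delta|^2\eps_k^2T_{k-1}=O(k^{-1}\log k)$. By Pinsker's inequality, their total variation distance on $\HH_k$ tends to $0$ uniformly in $\theta$. For large $k$ we have $E\in\HH_k$. Replacing $\PP_\theta$ by $\PP_{\theta-\eps_k\Delta}$ and changing variables, we get
\[
\int_{\Theta'\times E}\xi_k(\theta-\eps_k\Delta)\,d\mathbf P
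=\int(\one_{\Theta'}\phi)(\theta+\eps_k\Delta)\,\EE_\theta[\one_E\,\xi_k(\theta)]\,d\theta+o(1).
\]
Continuity of translation in $L^1(\R^d)$ proves \eqref{equ:weak}.

Thus \eqref{equ:cesaro} remains true with $\sum_{\Delta\in D}\xi_k(\theta-\eps_k\Delta)$ in place of $\xi_k(\theta)$. By Fatou's lemma, almost everywhere on $\mathcal S$, the indices $k$ for which $\GG_k(\theta,D)$ occurs have upper density $1$. By Kronecker's lemma, their reciprocals have infinite sum. There are countably many sets $D$, so the proof is complete.
\end{proof}

For a bounded Borel function $\vartheta:[0,T_k]\to\R^d$, let $\PP_\vartheta$ be the measure on $\FF_{T_k}$ with $\PP_0$-density $\exp\big(\int_0^{T_k}\vartheta\cdot dU-\frac12\int_0^{T_k}|H\vartheta|^2dt\big)$. It describes a market whose parameter changes over time.

\begin{lemma}\label{lem:tilt}
Let $\varkappa\in(0,1)$, and let $S$ be a stopping time with values in $[T_{k-1},T_k]$. Suppose that
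\[
\int_{T_{k-1}}^S|H(\vartheta_2-\vartheta_1)|^2dt\le2\varkappa\log k .
\]
Then, for every $E\in\FF_S$,
\[
\PP_{\vartheta_2}[E|\HH_k]\le k^{-(1-\sqrt\varkappa)^2}\qquad\text{a.s.\ on }\{\PP_{\vartheta_1}[E|\HH_k]\le1/k\}.
\]
\end{lemma}

\begin{proof}
By Bayes' formula, $\PP_{\vartheta_2}[E|\HH_k]=\EE_{\vartheta_1}[\one_E\mathcal E|\HH_k]$. Here $\mathcal E$ is the terminal value of the stochastic exponential of a continuous $\PP_{\vartheta_1}$-martingale that starts at time $T_{k-1}$ and has bracket at most $2\varkappa\log k$. Hence $\EE_{\vartheta_1}[\mathcal E^x|\HH_k]\le k^{\varkappa x(x-1)}$ for $x>1$. On the stated event, H\"older's inequality gives the bound $k^{-(1-1/x)+\varkappa(x-1)}$. Take $x=\varkappa^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Fix $\theta\in\Theta$ for which the conclusion of Lemma \ref{lem:shift} holds. Choose $w\in\KK_0$ and an integer $l$, and put $u_j=j/l$. For $1\le j\le l$, choose a nonempty finite set $D_j$ of rational points in the interior of $K_w(u_j)$. There is $\varkappa<1$ such that
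\[
\int_0^1|w'|_I^2<\varkappa,\qquad\int_0^{u_j}|w'+\Delta|_I^2<\varkappa\quad(1\le j\le l,\ \Delta\in D_j).
\]
Write $\GG_k=\GG_k(\theta,\bigcup_jD_j)$. Let $Q_k=\PP_\vartheta$ for $\vartheta(t)=\theta+\eps_kw'(t/T_k)$.

\emph{Step 1: localization.} We have $\sup_{t\le T_k}\|J(t)-tI\|/T_k\to0$, $\PP_\theta$-a.s. A sequence that tends to zero a.s.\ is eventually bounded, a.s., by some deterministic sequence tending to zero. So there are constants $\eta_k\to0$ such that the stopping times
\[
S_k=T_k\wedge\inf\big\{t\ge T_{k-1}:\|J(t)-J(T_{k-1})-(t-T_{k-1})I\|>\eta_kT_k\big\}
\]
equal $T_k$ for all large $k$, $\PP_\theta$-a.s. For a fixed step function $g$ and $u\in(1/k,1]$, summing over the steps gives
\begin{equation}\label{equ:bracket}
\eps_k^2\int_{T_{k-1}}^{S_k\wedge uT_k}|H(t)g(t/T_k)|^2dt\le T_k\eps_k^2\Big(\int_0^u|g|_I^2+C_g\eta_k\Big).
\end{equation}
This holds on every path, with $C_g$ depending only on $g$.

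\emph{Step 2: breaches are unlikely under $Q_k$.} Let $k>l$ and $\Delta\in D_j$. Let $E_{k,j,\Delta}$ be the event that $\rho$ fails to comply with $\theta-\eps_k\Delta$ on a subset of $(T_{k-1},S_k\wedge u_jT_k]$ of positive measure. It belongs to $\FF_{S_k\wedge u_jT_k}$ and is contained in $\BB_k(\theta-\eps_k\Delta)$. By \eqref{equ:bracket} with $g=w'+\Delta$, Lemma \ref{lem:tilt} applies for large $k$, with $\vartheta_1=\theta-\eps_k\Delta$. It gives
\[
Q_k[E_{k,j,\Delta}|\HH_k]\le k^{-(1-\sqrt\varkappa)^2}\qquad\text{on }\GG_k .
\]
Let $E_k\in\FF_{S_k}$ be the event that none of these finitely many events occurs. For all $k$ beyond a deterministic index,
\begin{equation}\label{equ:half}
Q_k[E_k|\HH_k]\ge\tfrac12>k^{-(1-\sqrt\varkappa)^2}\qquad\text{on }\GG_k .
\end{equation}

\emph{Step 3: return to the true measure.} By \eqref{equ:bracket} with $g=w'$, Lemma \ref{lem:tilt} also applies to $E_k$ with $\vartheta_1=\theta$. In view of \eqref{equ:half}, it forces $\PP_\theta[E_k|\HH_k]>1/k$ on $\GG_k$ for large $k$. By Lemma \ref{lem:shift} and L\'evy's lemma, infinitely many $E_k$ occur, $\PP_\theta$-a.s.\ on $\Omega_\theta(\rho)$.

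\emph{Step 4: the cost of $E_k$.} We may restrict attention to $\Omega_\theta(\rho)\cap\{\RR_\theta(\rho)<\infty\}$. There, Lemma \ref{lem:regret}(2) with $\Delta=0$ gives $\int_0^{T_{k-1}}\gamma\,dt\ge-C$. Take a large $k$ such that $E_k$ occurs and $S_k=T_k$. For a.e.\ $t\in(u_{j-1}T_k,u_jT_k]$ with $t>T_{k-1}$, the strategy complies with $\theta-\eps_k\Delta$ for all $\Delta\in D_j$. Hence
\[
\gamma(t)\ge\eps_k\max_{\Delta\in D_j}a(t)\cdot\Delta-o(\eps_k)-Ce^{-rt/2}.
\]
Since $T_{k-1}=o(T_k)$, Assumption \ref{ass:erg} and Lemma \ref{lem:regret}(1) yield
\[
\RR_\theta(\rho)\ge\frac1l\sum_{j=1}^lZ\Big(\max_{\Delta\in D_j}a\cdot\Delta\Big).
\]
As the sets $D_j$ fill out $K_w(u_j)$, the right side tends to $l^{-1}\sum_j\psi_w(u_j)\ge\int_{1/l}^1\psi_w$. By Lemma \ref{lem:var}, a sequence of choices of $w$, $l$ and $(D_j)$ makes it tend to $\Gamma(\theta)$.
\end{proof}

\subsection{Rules based on the current estimate}
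\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
Now $J(t)=tI$, the vector $a$ is constant, and $A=B=|a|_*$. For $w\in\KK$, put
\[
\psi^\circ_w(u)=\max\big\{a\cdot\Delta:\ u\,|\Delta+w(u)/u|_I^2\le1\big\}=-\frac{a\cdot w(u)}u+\frac B{\sqrt u}\ \ge0 .
\]
By Lemma \ref{lem:var}, the supremum of $\int_0^1\psi_w^\circ$ over $\KK$, or over $\KK_0$, is $(2+\sqrt2)B$.

The strategy $\rho^\circ$ is a Borel function of $(t,\hat\theta(t))$, and we have seen that it satisfies (2a). Every $\theta'\in\mathcal C^\circ_t$ has $|\theta'-\hat\theta(t)|_I\le(1+o(1))\eps(t)$. For $t=uT$, this gives
\[
G(t)\le-\eps(T)\,\frac{a\cdot w_T(u)}u+(B+o(1))\,\eps(t).
\]
Take a subsequence as in the proof of (2b), and use $G\le C\eps$ on $[t_0,T/l]$. Lemmas \ref{lem:gap} and \ref{lem:compact}(1) give $\RR_\theta(\rho^\circ)\le Cl^{-1/2}+\int_0^1\psi^\circ_w$. The upper bound follows.

For the lower bound, let $\rho(t)=F(t,\hat\theta(t))$, and fix $\theta\in\Theta$ as in Lemma \ref{lem:shift}. Choose $w\in\KK_0$, a number $u_0\in(0,1)$, a step function $\Delta:[u_0,1]\to\mathbb Q^d$ and $\varkappa<1$ such that
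\[
\int_0^1|w'|_I^2<\varkappa,\qquad\sup_{u_0\le u\le1}u\,|\Delta(u)+w(u)/u|_I^2<\varkappa .
\]
Such choices bring $\int_{u_0}^1a\cdot\Delta(u)\,du$ arbitrarily close to $(2+\sqrt2)B$. Define $Q_k$ as before, and let $\GG_k=\GG_k(\theta,D)$, where $D$ is the range of $\Delta(\cdot)$.

Let $k$ be large and $t=uT_k$ with $u\in[u_0,1]$. Let $E^t$ be the event that $\rho$ fails to comply with $\theta'=\theta-\eps_k\Delta(u)$ at time $t$. By Fubini's theorem, $E^t\setminus\BB_k(\theta')$ is null for a.e.\ $t$. For such $t$ we have $\PP_{\theta'}[E^t|\HH_k]\le1/k$ on $\GG_k$.

Since $h$ is constant, $E^t$ is determined by $U(t)$. Given $\HH_k$, this vector has the same Gaussian law under $Q_k$ as under the constant parameter
\[
\theta''=\theta+\eps_k\,\frac{w(u)-w(1/k)}{u-1/k}.
\]
The quotient tends to $w(u)/u$ uniformly on $[u_0,1]$. Lemma \ref{lem:tilt} therefore applies with $S=t$, $\vartheta_1=\theta'$ and $\vartheta_2=\theta''$. It gives $Q_k[E^t|\HH_k]\le k^{-(1-\sqrt\varkappa)^2}$ on $\GG_k$.

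Let $E_k$ be the event that the set of $t\in[u_0T_k,T_k]$ for which $E^t$ occurs has measure at most $2T_kk^{-(1-\sqrt\varkappa)^2}$. By Markov's inequality, \eqref{equ:half} holds. Step 3 above, with $S_k=T_k$, shows that infinitely many $E_k$ occur, $\PP_\theta$-a.s.\ on $\Omega_\theta(\rho)$. On $E_k$, apply Lemma \ref{lem:regret}(2) with the shift $\eps_k\Delta(t/T_k)$ at all $t\in[u_0T_k,T_k]$ outside a set of measure $o(T_k)$, and with the shift $0$ elsewhere. As in Step 4, we obtain $\RR_\theta(\rho)\ge\int_{u_0}^1a\cdot\Delta(u)\,du$, which completes the proof.
\end{proof}

\appendix
\section{Some technical results}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:sbar}]
The function $s\mapsto f(sx,s)$ is convex, is below $y$ at $s=0$, and tends to infinity. It therefore crosses the level $y$ exactly once, at a positive point and with positive derivative. The implicit function theorem shows that this point is a $C^1$ function of $(x,y)$. The sublevel set grows with $y$. It also grows with $x$, because $f$ is nonincreasing in its first variable.
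\end{proof}

\begin{proof}[Solution of \eqref{equ:ode}]
We have $p+q=2B$ and $pq=A^2$. In the variable $x=\sqrt u$, the equation reads
\[
\frac{d\chi}{dx}=-(p+q)-\frac{pq\,x}\chi,\qquad\chi|_{x=1}=A .
\]
The solution increases as $x$ decreases, with bounded derivative, so it exists on $[0,1]$ and is at least $A$. Direct differentiation gives
\[
\frac d{dx}\log(\chi+px)=-\frac q\chi,\qquad\frac d{dx}\log(\chi+qx)=-\frac p\chi .
\]
Hence $p\log(\chi+px)-q\log(\chi+qx)$ is constant. Suppose that $p>q$. Compare $x=0$ with $x=1$, using $A+p=\sqrt p(\sqrt p+\sqrt q)$ and $A+q=\sqrt q(\sqrt p+\sqrt q)$. This yields
\[
\log\chi(0)=\log(\sqrt p+\sqrt q)+\frac{p\log p-q\log q}{2(p-q)} .
\]
If $p=q=B$, then $\log(\chi+Bx)+Bx/(\chi+Bx)$ is constant, and $\log\chi(0)=\log(2B)+\frac12$. In both cases $\chi(0)=\Gamma(\theta)$.
\end{proof}

\end{document}
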